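# A Nearly Tight Lower Bound on Side Constraints in Network Reformulations of the Stochastic Ground Holding Polyhedron

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we measure how far the stochastic ground holding model of Ball, Hoffman, Odoni and Rifkin is from a primal network flow. With $T$ periods and $Q$ scenarios, the model is a network with $T(Q-1)$ side constraints. We show that this count is optimal in the worst case, up to a polylogarithmic factor, among all exact linear reformulations of polynomial size. Specifically, when $T$ and $Q$ exceed thresholds polylogarithmic in $TQ$, there are instances on which every such reformulation of the feasible polyhedron needs $\Omega(TQ/\log^4(TQ))$ side constraints. The reformulation may use new variables, arc capacities, arc gains and arbitrary real coefficients. The instances have one flight per period and airport capacities in $\{0,1,2\}$.

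## 1 Introduction

We study the two-state inventory model of Ball, Hoffman, Odoni and Rifkin [2]. Its data are supplies $S_t$ and scenario demands $D_{tq}$, for $t=1,\dots,T$ and $q=1,\dots,Q$. In period $t$, an amount $x_t$ moves from the first state to the second and an amount $y_t$ stays in the first. Under scenario $q$, an amount $z_{tq}$ stays in the second. A linear cost is minimized subject to

$$x_t+y_t-y_{t-1}=S_t\qquad (y_0=0),\tag{1}$$

$$z_{t-1,q}+x_t-z_{tq}\le D_{tq}\qquad (z_{0q}=0),\tag{2}$$

$$x_t,\ y_t,\ z_{tq}\ge 0.\tag{3}$$

Let $P$ be the polyhedron of all $(x,y,z)$ satisfying (1)–(3). It is proved in [2] that the constraint matrix is dual network, so that $P$ is integral for integer data. It is also proved there that the matrix is not primal network for $Q\ge2$, although the authors describe the model as "almost" a network flow.

One may hope to improve on this by passing to a larger network with only a few additional constraints. We define an **$(m,k)$-formulation** of $P$ to be a polyhedron

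$$F=\{f:\ Af=b,\quad Bf=b',\quad l\le f\le u\}\tag{4}$$

together with an affine map $\pi$ such that $\pi(F)=P$, where

- $f$ has at most $m$ components;
- every column of $A$ has at most two nonzero entries;
- $B$ has at most $k$ rows, called the *side constraints*.

All coefficients are real and may depend on the instance in any way. Bounds may be infinite, and inequality rows are written with slack columns. The condition on $A$ admits pure networks, networks with gains and bidirected networks. If $P$ is nonempty, its recession cone has dimension $TQ$, so necessarily $m\ge TQ$.

We will show that, for $Q\ge 2$ and $T$ at least a constant times $\log m\log Q$, there are instances on which

$$k+T=\Omega\!\left(\frac{TQ}{\log^3 m\,\log Q}\right).$$

All logarithms are to base 2. Section 2 interprets this bound and relates it to earlier work, Section 3 contains the proofs, and Section 4 discusses their scope.

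## 2 Application to the Ground Holding Problem

In a ground delay program, $S_t$ counts scheduled arrivals and $D_{tq}$ is the airport acceptance rate in weather scenario $q$. The planned arrivals are $x_t$, while $y_t$ and $z_{tq}$ count flights delayed on the ground and in the air.

There are two natural ways to expose a network in this model. The first is to fix the plan $x$. Removing these $T$ columns leaves $Q+1$ separate path networks. The second is to give each scenario its own copy of the plan and require the copies to agree. This takes $T(Q-1)$ nonanticipativity equations, as in scenario decomposition methods for stochastic networks [12].

The second count is much larger than the first, and it matters in computation. It is the number of multipliers in a Lagrangian relaxation. It also governs the size of the non-network part of the basis in embedded network simplex methods [6]. Since the scenarios share only $T$ numbers, it is plausible that a better network could keep them consistent with about $T$ side constraints. Our result rules this out for exact formulations of polynomial size.

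Much of the later theory of such models concerns integrality. See Kong, Schaefer and Ahmed [9] and Estes and Ball [4]. Conversion of a linear program to a network by row operations and scaling was treated by Bixby and Cunningham [3]. Higashitani and Ohsugi [8] study when a flow polytope is equivalent to an order polytope. Neither notion of conversion allows projection from a higher dimension.

The closest earlier work is that of Fiorini and Pashkovich [5]. They prove exponential lower bounds for extended formulations by uncapacitated flows without side constraints, and they pose the capacitated case as an open problem. Our proof builds on their idea of comparing paths that pass through a common node. The bounds of Grochow [7] for projections of faces of the assignment polytope rest on extension complexity. That approach cannot apply to $P$, which has only $O(TQ)$ facets.

The present result differs from this work in three ways. First, it bounds the number of side constraints, and the bound is nearly tight. Second, it permits capacities and gains. Third, the bound can far exceed $T$, the number of linking variables.

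Several of our tools are standard. We lift inequalities by duality, as in Yannakakis [15]. Lemma 2 is the Auerbach basis, or barycentric spanner, argument [1]. Inequality (9) is a total sensitivity bound of the kind used in [10]. The set system of Lemma 4 is a relative of the designs of Nisan and Wigderson [13].

## 3 Theoretical Results

The main result of this section is Theorem 5. We begin with the upper bounds against which it should be measured. Part (b) below uses the familiar passage from dynamic programs to flows [11]. It shows that a lower bound is possible only when $T$ and $Q$ both grow with $m$.

**Theorem 1.**

*(a) Every instance has a $(2T(Q+1),\,T(Q-1))$-formulation.*

*(b) If all $S_t=1$ and all $D_{tq}\in\{0,1,2\}$, there are formulations without side constraints having $2^{O(T)}Q$ columns, and others having $(2T+1)^{O(Q)}$ columns.*

**Proof.** For (a), add slacks to (2). Put the rows (1) and the negated rows (2) of scenario 1 in $A$. Put the other rows in $B$.

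For (b), the vertices of $P$ are integral by [2]. At a vertex, each $z_{tq}$ is linked by consecutive tight rows (2) to some $z_{t'q}=0$, possibly with $t'=0$. Otherwise the whole linked block could be moved slightly up and down. Since $\sum_t x_t\le T$ and $\sum_t D_{tq}\le 2T$, it follows that $z_{tq}\le2T$.

The integer points of $P$ with $z\le 2T$ are the source–sink paths of an acyclic network whose nodes record $(t,y_t,z_{t1},\dots,z_{tQ})$. Alternatively, a path can first choose one of at most $4^T$ plans $x$ and then visit the scenarios in turn, through nodes that record $(x,q,t,z_{tq})$. Send one unit of flow through either network. The recession cone of $P$ is given by $x=y=0$ and $0\le z_{1q}\le\dots\le z_{Tq}$. Add one nonnegative variable, with a zero column in $A$, for each of its $TQ$ generators. ∎

The lower bound needs three lemmas.

**Lemma 2.** *A compact set $Y$ that spans a space of dimension $s$ contains vectors $y^1,\dots,y^s$ such that every member of $Y$ equals $\sum_i\mu_i y^i$ with all $|\mu_i|\le1$.*

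**Proof.** Choose the $y^i$ to maximize the absolute value of their determinant in the span of $Y$, and apply Cramer's rule. ∎

An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. We use the following theorem of Rockafellar [14]: every $h\in\ker A$ is a finite sum of elementary vectors $g$ that *conform* to $h$, meaning that $g_i\neq0$ implies $g_ih_i>0$.

**Lemma 3.** *Let $A$ have at most two nonzeros per column, and let $g$ be elementary. The support of $g$ can be ordered so that, whenever $v$ agrees with $g$ on an interval of the order and is zero elsewhere, $Av$ has at most six nonzero entries.*

**Proof.** Let $C$ be the support of $g$, and let $R$ be the set of rows that meet $C$. The *degree* of a row is its number of nonzeros in $C$. Since $Ag=0$, every row of $R$ has degree at least 2. The columns in $C$ are minimally dependent, so $|C|\le|R|+1$. Hence the degrees sum to at most $2|R|+2$, and at most two rows have degree greater than 2.

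Regard each row of degree 2 as an edge joining its two columns. The resulting multigraph on $C$ has maximum degree at most 2. List its paths and cycles one after another, each in traversal order. An interval of this list splits at most two components and cuts at most two edges in each. An uncut row of degree 2 contributes a zero to $Av$. This leaves at most $4+2$ rows. ∎

**Lemma 4.** *Let $\sigma$ be a positive integer, $r=\lceil\log 4Q\rceil$ and $L=256\sigma r$. There are $r$-element sets $J_1,\dots,J_Q\subseteq\{1,\dots,L\}$ such that, for every $i\le\sigma$, any $i$ of them have a union of size at least $3ir/4$.*

**Proof.** Split $\{1,\dots,L\}$ into $r$ groups of size $256\sigma$. Let each $J_q$ pick one element from each group, uniformly and independently.

Fix $i\le\sigma$ of the sets and reveal their $ir$ picks in turn. Each pick repeats an earlier one with conditional probability at most $1/256$. So more than $ir/4$ repeats occur with probability at most $2^{ir}256^{-ir/4}=2^{-ir}$. The total failure probability is at most $\sum_{i\ge1}(Q2^{-r})^i\le1/3$. ∎

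**Theorem 5.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $Q\ge2$, $m\ge TQ$ and $T\ge c_1\log m\log Q$. Then there is an instance with all $S_t=1$ and all $D_{tq}\in\{0,1,2\}$ for which every $(m,k)$-formulation satisfies*

$$k\ \ge\ \frac{c_2\,TQ}{\log^3m\,\log Q}-T.$$

The proof constructs a random plan that leaves a landing slot unused in many scenario–period pairs. A single arc of the network can account for only a few of these slots. When $k$ is small, joining two short path segments can account for only a little more. After $\lceil\log m\rceil$ rounds of joining we recover the whole flow, and too few slots have been accounted for.

**Proof.** Put $\sigma=\lceil150\log m\rceil$, and take $r$, $L$ and $J_1,\dots,J_Q$ from Lemma 4. Since $L=O(\log m\log Q)$, we can choose $c_1$ so that $T\ge L+2$.

*Step 1: the instance.* Cut the horizon into $\lfloor T/(L+2)\rfloor$ windows. Each window consists of $L$ *free* periods, one *probe* period and one *reset* period, in that order. Any periods left at the end are also reset periods.

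Put $H_{tq}=1$ if $t$ is the $i$th free period of a window and $i\notin J_q$. Put $H_{tq}=0$ in all other cases, including $t=0$. Define $S_t=1$ and

$$D_{tq}=\begin{cases}1+H_{t-1,q}-H_{tq}&\text{in free and probe periods,}\\ 2&\text{in reset periods.}\end{cases}$$

Write $w_{tq}=y_t+z_{tq}-H_{tq}$. Given (1), a point is determined by $y$ and $w$. The constraints (2) and $z\ge0$ become

$$\begin{aligned}
w_{tq}&\ge w_{t-1,q}&&\text{in free and probe periods,}\\
w_{tq}&\ge w_{t-1,q}-1&&\text{in reset periods,}\\
w_{tq}&\ge y_t-H_{tq}&&\text{in all periods.}
\end{aligned}\tag{5}$$

A *test* $e$ is a pair consisting of a window and a scenario $q$. There are

$$n=Q\lfloor T/(L+2)\rfloor$$

tests. Let $t_e$ be the probe period of the window, and let $I_e$ be the set of its $r$ free periods whose positions lie in $J_q$.

Say that a set $Z$ of free periods *covers* $e$ if $|Z\cap I_e|\ge r/2$. Then

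$$|Z|<\sigma r/4\quad\Longrightarrow\quad Z\text{ covers fewer than }\sigma\text{ tests.}\tag{6}$$

Indeed, by Lemma 4 applied in each window, the sets $I_e$ of any $\sigma$ tests have a union of size at least $3\sigma r/4$. If $Z$ covers all these tests, at most $\sigma r/2$ members of the union lie outside $Z$.

For a test $e$ with scenario $q$, and for $j\in I_e$, define the affine functions

$$\alpha_e=w_{t_e,q}-w_{t_e-1,q},\qquad \beta_{ej}=w_{t_e-1,q}-y_j,\qquad \gamma_e=w_{t_e,q}-y_{t_e}.$$

They are nonnegative on $P$ by (5). On $P$, the value $\alpha_e$ is the unused landing capacity in the probe period. Identically in $(x,y,z)$,

$$\alpha_e+\beta_{ej}-\gamma_e=y_{t_e}-y_j.\tag{7}$$

Let $s^*\in P$ be the point with $y=0$ and $w=0$. All the functions $\alpha_e,\beta_{ej},\gamma_e$ vanish there.

For each 0/1 vector $\xi$ indexed by the free periods, define a point $s^\xi$ as follows.

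- In a free period $t$, put $y_t=\xi_t$ and $w_{tq}=\max\{\xi_j: j\in I_e,\ j\le t\}$. Here $e$ is the test for this window and scenario $q$, and an empty maximum is 0.
- In a probe period, put $y_t=w_{tq}=1$.
- In a reset period, put $y_t=w_{tq}=0$.

Then (5) holds and $x_t=1+y_{t-1}-y_t\ge0$, so $s^\xi\in P$. Call $e$ *idle* for $\xi$ if $\xi$ vanishes on $I_e$. At $s^\xi$ we have $\gamma_e=0$ and $\alpha_e+\beta_{ej}=1-\xi_j$. Moreover, $\alpha_e=1$ if $e$ is idle, and $\alpha_e=0$ otherwise.

*Step 2: lifting to the network.* Take any $(m,k)$-formulation. Delete the zero rows of $A$, so that at most $2m$ rows remain. Choose preimages $f^*,f^\xi\in F$ of $s^*,s^\xi$, and put $h^\xi=f^\xi-f^*$. This vector lies in $\ker A\cap\ker B$.

Let $\phi$ be any of the functions $\alpha_e,\beta_{ej},\gamma_e$. The point $f^*$ minimizes $\phi\circ\pi$ over $F$. By linear programming duality, the gradient of $\phi\circ\pi$ is a combination of the rows of $A$ and $B$ plus a vector $\omega$, where $\omega_i>0$ only if $f_i^*=l_i$, and $\omega_i<0$ only if $f_i^*=u_i$.

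Fix such an $\omega$ and write $\bar\phi(v)=\omega\cdot v$. On $\ker A\cap\ker B$, the functional $\bar\phi$ agrees with the linear part of $\phi\circ\pi$. In particular, $\bar\phi(h^\xi)=\phi(s^\xi)$. Each term $\omega_ih_i^\xi$ of this inner product is nonnegative.

Define a linear map $X$ with $nr$ coordinates by

$$X_{ej}=\bar\alpha_e+\bar\beta_{ej}-\bar\gamma_e,$$

and let $W=X(\ker A)$. By (7), the restriction of $X$ to $\ker A\cap\ker B$ factors through the $T$ coordinates $y_t$. This subspace has codimension at most $k$ in $\ker A$. Therefore $\dim W\le d$, where $d=T+k$.

For every $\xi$, fix a decomposition of $h^\xi$ into conforming elementary vectors. Order the support of each such vector $g$ by Lemma 3. Halve this ordered list repeatedly, as evenly as possible, until single columns remain. This gives a binary tree of depth at most $\lceil\log m\rceil$. Each node represents the restriction of $g$ to an interval, and we call these restrictions the *pieces* of $\xi$.

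Each coordinate of a piece $v$ lies between 0 and the corresponding coordinate of $h^\xi$. Hence $0\le\bar\phi(v)\le\phi(s^\xi)$. In particular $\bar\gamma_e(v)=0$, and so

$$0\le\bar\alpha_e(v)\le X_{ej}(v)\le1-\xi_j\qquad(j\in I_e).\tag{8}$$

Define the *mass* of a piece by $M(v)=\sum_{e,j}X_{ej}(v)=\|Xv\|_1$. The masses of two children add up to that of their parent. The masses of all the roots belonging to $\xi$ add up to at most $nr$.

*Step 3: most coordinates are small throughout $W$.* Let

$$\lambda_{ej}=\max\{|\eta_{ej}|:\ \eta\in W,\ \|\eta\|_1\le1\}.$$

Apply Lemma 2 to the $\ell_1$ unit ball of $W$, obtaining at most $d$ vectors $\eta^i$. Then $\lambda_{ej}\le\sum_i|\eta^i_{ej}|$, and so

$$\sum_{e,j}\lambda_{ej}\le d.\tag{9}$$

Put $\varepsilon=4d/(nr)$. Since $nr\le TQ\le m$, we have $\varepsilon\ge1/m$. Call a coordinate $(e,j)$ *good* if $\lambda_{ej}\le\varepsilon$. For a good coordinate,

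$$|X_{ej}(\rho)|\le\varepsilon\|X\rho\|_1\qquad\text{for all }\rho\in\ker A.\tag{10}$$

Let $G$ be the set of tests with at least $r/2$ good coordinates. By (9), at most $nr/4$ coordinates are not good. Hence $|G|\ge n/2$.

*Step 4: classifying the pieces.* We sort the pairs $(\xi,v)$, with $v$ a piece of $\xi$, into classes. A leaf piece is classified by its single column. A non-leaf piece of zero mass needs no class.

For a non-leaf piece of positive mass, put $\hat v=v/M(v)$ and let $R$ be the support of $Av$. By Lemma 3, $|R|\le6$. For each $R$, apply Lemma 2 to the vectors $A\hat v$ of all such pieces with this $R$, over all $\xi$. We obtain normalized pieces $\hat v^1,\dots,\hat v^s$, with $s\le6$, such that each of these pieces satisfies

$$A\hat v=\sum_i\mu_iA\hat v^i,\qquad|\mu_i|\le1.$$

Classify $(\xi,v)$ by $R$ and the integers $\lfloor m\mu_i\rfloor$. The total number of classes, including the leaf classes, is at most $(2m+1)^{12}+m\le m^{25}$.

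The vector $\rho=\hat v-\sum_i\mu_i\hat v^i$ lies in $\ker A$, and $\|X\rho\|_1\le7$. By (10), on a good coordinate, $X_{ej}(\hat v)$ is within $7\varepsilon$ of $\sum_i\mu_iX_{ej}(\hat v^i)$. Also $0\le X_{ej}(\hat v^i)\le1$. Thus any two pieces $v,v'$ in the same non-leaf class satisfy

$$|X_{ej}(\hat v)-X_{ej}(\hat v')|\le14\varepsilon+6/m\le20\varepsilon\qquad\text{for every good }(e,j).\tag{11}$$

For a nonempty class $K$, let $Z_K$ be the set of free periods $j$ such that $\xi_j=0$ for every $(\xi,v)\in K$. For a piece $v$ in class $K$, let $E(v)$ be the set of tests covered by $Z_K$. For an unclassified piece, put $E(v)=\emptyset$. We claim that, for $e\in G\setminus E(v)$,

$$\bar\alpha_e(v)=0\ \text{ if $v$ is a leaf},\qquad \bar\alpha_e(v)\le20\varepsilon M(v)\ \text{ otherwise}.\tag{12}$$

For an unclassified piece this follows from (8). So let $v$ lie in class $K$. More than half of $I_e$ lies outside $Z_K$, and at least half of $I_e$ gives good coordinates. We can therefore choose a good $(e,j)$ with $j\notin Z_K$.

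The class contains a pair $(\xi',v')$ with $\xi'_j=1$, and (8) gives $X_{ej}(v')=0$. If $v$ is a leaf, it is a scalar multiple of $v'$, so $X_{ej}(v)=0$. Otherwise (11) gives $X_{ej}(v)\le20\varepsilon M(v)$. In both cases (12) follows from (8).

*Step 5: choosing the plan.* Let the entries of $\xi$ be independent, each equal to 1 with probability $1/(2r)$. Call $\xi$ *typical* if every class $K$ containing one of its pieces has $|Z_K|<\sigma r/4$.

If $\xi$ has a piece in $K$, then $\xi$ vanishes on $Z_K$. When $|Z_K|\ge\sigma r/4$, this has probability at most $\exp(-\sigma/8)\le m^{-27}$. Hence $\xi$ fails to be typical with probability at most $m^{-2}\le1/4$.

Each test is idle with probability $(1-1/(2r))^r\ge1/2$. So the expected number of idle tests in $G$ is at least $|G|/2$, and atypical vectors contribute at most $|G|/4$ to this expectation. We may therefore fix a typical $\xi$ with

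$$\sum_{e\in G}\bar\alpha_e(h^\xi)\ \ge\ |G|/4\ \ge\ n/8.\tag{13}$$

By (6), every piece $v$ of this $\xi$ has $|E(v)|<\sigma$.

*Step 6: counting the unused slots.* For a piece $v$ of $\xi$, put

$$U(v)=\sum_{e\in G\setminus E(v)}\bar\alpha_e(v).$$

By (12), $U$ vanishes at the leaves.

Suppose that $v$ has children $v'$ and $v''$. The tests outside $E(v')\cup E(v'')$ contribute at most $U(v')+U(v'')$ to $U(v)$. There are at most $2\sigma$ other tests, and by (12) each contributes at most $20\varepsilon M(v)$. Thus

$$U(v)\le U(v')+U(v'')+40\sigma\varepsilon M(v).$$

In the tree with root $g$, the masses on any one level sum to at most $M(g)$. Hence $U(g)\le40\sigma\varepsilon\lceil\log m\rceil M(g)$.

It remains to count the tests in $G\cap E(g)$. Since $g\in\ker A$, inequalities (8) and (10) give $\bar\alpha_e(g)\le\varepsilon M(g)$ for every $e\in G$. Therefore

$$\sum_{e\in G}\bar\alpha_e(g)\le U(g)+\sigma\varepsilon M(g)\le41\sigma\varepsilon\lceil\log m\rceil M(g).$$

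Sum this over the elementary vectors in the decomposition of $h^\xi$, whose total mass is at most $nr$. Comparing with (13), we obtain

$$n/8\ \le\ 41\sigma\varepsilon\lceil\log m\rceil\, nr\ =\ 164\,\sigma\lceil\log m\rceil\,(T+k).\tag{14}$$

Finally, $n\ge TQ/(2L+4)$, $\sigma=O(\log m)$ and $L=O(\log m\log Q)$. Substituting these in (14) proves the theorem. ∎

We remark that the instance can be made explicit at the cost of two logarithmic factors. Let $r$ be the least prime that is at least $2\sigma\lceil\log Q\rceil$, and put $L=r^2$. Let the $J_q$ be the graphs of distinct polynomials of degree less than $\lceil\log Q\rceil$ over the field with $r$ elements, as in [13]. Any $i\le\sigma$ of these sets have a union of size at least $ir-\binom i2\lceil\log Q\rceil\ge3ir/4$. The proof is then unchanged. For $T\ge r^2+2$, it gives $k+T=\Omega(TQ/(\log^4m\,\log^2Q))$.

**Corollary 6.** *Fix an integer $\kappa\ge2$. There is a constant $C$ such that the following holds whenever $Q\ge 2$, $T\ge C\log^2(TQ)$ and $Q\ge C\log^4(TQ)$. With at most $(TQ)^\kappa$ columns, $T(Q-1)$ side constraints suffice for every instance, and $\Omega(TQ/\log^4(TQ))$ are necessary for some instance. The implied constant depends only on $\kappa$.*

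**Proof.** Apply Theorem 1(a), and Theorem 5 with $m=(TQ)^\kappa$. The condition on $Q$ absorbs the term $-T$. ∎

**Corollary 7.** *Fix $0<\delta\le1$ and let $T=Q$ be sufficiently large. There is an instance for which every formulation with at most $Q^{2-\delta}$ side constraints has $2^{\Omega((Q^\delta/\log Q)^{1/3})}$ columns.*

**Proof.** Let $m$ be the largest integer with $\log^3m\le c_2Q^\delta/(3\log Q)$. For large $Q$, the hypotheses of Theorem 5 hold. The theorem gives $k\ge3Q^{2-\delta}-Q>Q^{2-\delta}$ for every $(m,k)$-formulation. ∎

## 4 Consequences for Implementation

The two ways of exposing a network described in Section 2 differ in an essential way. Setting aside $T$ columns always suffices. Setting aside rows can require $TQ$ of them, up to a polylogarithmic factor, even after a polynomial enlargement of the model. The gap is already present for short horizons. For any fixed polynomial size bound, Corollary 6 gives instances with $T=\Theta(\log^2Q)$ linking variables that need $\Omega(Q/\log^2Q)$ side constraints. This supports the use of the dual network of [2], which has no side constraints, over a search for a compact primal network with a few.

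The theorem concerns exact linear descriptions of the whole polyhedron, including the airborne queues $z_{tq}$. It does not cover a model built for one fixed cost vector, or an integer formulation whose linear relaxation is larger than $P$. It is also not a lower bound on running time. We leave open the exact power of the logarithm, and whether a comparable bound holds when only the plan $x$ and its expected cost must be represented.
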